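# A non-monotone sequential projection algorithm that is faster on smooth convex sets, with matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez proved convergence of a sequential projection algorithm whose occasional long steps may interrupt Fejér monotony, but obtained no rate. We construct an algorithm of the same form, with one relaxed projection per step and no parameters to tune. It converges weakly for any finite family of intersecting closed convex sets in a Hilbert space. For a fixed number of sets with Lipschitz continuous unit normals, it comes within distance $\varepsilon$ of every set in $O(\varepsilon^{-3/2})$ steps. Crombez's algorithm and the classical ones can need order $\varepsilon^{-2}$ steps, even for two half-planes. If such smooth sets are also linearly regular, the asymptotic linear rate has a bound that depends only on the number of sets. Examples with three sets in $\mathbb R^3$ show that no order of the sets and no choice of non-negative relaxation parameters can improve the exponent $3/2$. As $\varepsilon\to0$, the upper and lower bounds match in order for every concave modulus of continuity of the normals.

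*Keywords:* projections onto convex sets, long steps, rate of convergence, lower bounds

*MSC 2020:* 47J25, 65K05, 90C25

## 1. Introduction

Let $C_1,\dots,C_n$ ($n\ge2$) be closed convex sets in a real Hilbert space $H$, with metric projections $P_1,\dots,P_n$ and non-empty intersection $C^*$. The convex feasibility problem asks for a point of $C^*$. Following Crombez [7], we call an iteration *sequential* if each step uses a single projection, possibly relaxed:

$$x_{k+1}=x_k+\mu_{k+1}\,(P_{f(k+1)}x_k-x_k),\qquad \mu_{k+1}\ge0. \tag{1}$$

We write $d_i(x)=\|x-P_ix\|$, $\delta(x)=\max_i d_i(x)$ and $R=d(x_0,C^*)$.

The classical theory keeps the relaxation parameters in a compact subinterval of $(0,2)$, so that the sequence is Fejér monotone [1], [3], [4], [10], [13]. For fixed $n$ and the usual controls $f$, a point with $\delta\le\varepsilon$ is reached in $O(R^2/\varepsilon^2)$ steps. If the sets are *linearly regular*, that is, if $d(x,C^*)\le\kappa\,\delta(x)$, then $O(\kappa^2)$ steps halve the distance to $C^*$. A large $\kappa$ corresponds to a narrow corridor between the sets. Goffin [9] and Telgen [17] showed that the resulting slowness already occurs for half-spaces.

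Crombez [6], [7] proposed to leave such corridors by giving up monotony. In [7], a run of pure projections is followed by one long step, whose squared overshoot is at most a fraction $\gamma<1$ of the decrease guaranteed by that run. The main result of [7] is that, in $\mathbb R^m$ and under almost cyclic control, the sequence converges to a point of $C^*$. The gain in speed is supported there by experiments only, and the lack of a theory of the rate and of its dependence on the starting point is pointed out.

In this paper we construct a sequential algorithm that retains this convergence, weakly if $H$ is infinite-dimensional, and has the following further properties for fixed $n$.

- If the unit normals of the sets are Lipschitz continuous with constant $1/\rho$, it reaches $\delta\le\varepsilon$ in $O\big(R/\varepsilon+R^2\rho^{-1/2}\varepsilon^{-3/2}\big)$ steps. There is a corresponding bound for every concave modulus of continuity, and the algorithm need not know the modulus.
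- If these sets are also linearly regular, it reaches $\delta\le2^{-J}R$ in $O\big(J+\kappa\sqrt J+\kappa^{3/2}\sqrt{R/\rho}\big)$ steps, instead of $O(\kappa^2J)$. The corridor and the starting point thus affect only terms of lower order in $J$.

For $n\ge3$ and small $\varepsilon$, the first bound has the best order possible for (1), even if all indices and relaxation parameters are chosen with full knowledge of the sets. Some smoothness is also necessary: we give three cones in $\mathbb R^3$ that form a corridor which no long steps can leave. To our knowledge, neither an order better than $\varepsilon^{-2}$ for (1) with three or more curved sets, nor lower bounds for unrestricted $\mu_k\ge0$, have been published before.

The idea of paying for a risky step with earlier progress is Crombez's. Relaxation parameters above $2$ also occur in [12], where they give finite termination when $C^*$ has an interior point, and in the stochastic methods of [5]. For gradient descent, acceleration by long steps is surveyed in [2], and its limits for predetermined steps are determined in [11]. The use of a small quadratic program built from supporting half-spaces is taken from García-Palomares [8] and Pang [16], who obtain local superlinear convergence under additional conditions. Their steps follow combinations of several normals and are not of the form (1). The same is true of Nesterov's method [14] applied to $\sum_i d_i^2$, which needs $O(R/\varepsilon)$ iterations for fixed $n$. Our optimality statements concern (1) only. We count evaluations of projections, not the arithmetic spent on choosing $\mu_k$, and we have not optimized the dependence on $n$.

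Section 2 describes the algorithm. Section 3 proves its convergence and the upper bounds. Section 4 compares it with the earlier algorithms and contains the lower bounds.

## 2. Construction of the algorithm

**2.1.** For $x\notin C_i$ put $u_i(x)=(x-P_ix)/d_i(x)$. The *cut* of $C_i$ at $x$ is the affine function

$$\ell(y)=d_i(x)+\langle u_i(x),y-x\rangle=\langle u_i(x),y-P_ix\rangle ,$$

and $u_i(x)$ is its *normal*. We have $\ell\le0$ on $C_i$, and hence $\ell\le d_i$ on $H$.

A *move of length* $t\geq 0$ towards $C_i$ takes $x$ to $x^+=x-tu_i(x)$. This is a step (1) with $\mu=t/d_i(x)$. Since $\ell\le0$ on $C^*$,

$$\|x^+-v\|^2\le\|x-v\|^2-2t\,d_i(x)+t^2\qquad(v\in C^*). \tag{2}$$

To *inspect* $C_i$ means to evaluate $P_i$ at the current point without moving. We count this as a step (1) with $\mu=0$, so that every evaluation of a projection is counted.

**Lemma 2.1.** *Let $\ell,\ell'$ be cuts of the same set $C_i$ with normals $a,a'$, and let $\ell'$ be taken at $x'$. Then $\ell'(y)\ge\ell(y)-\|a-a'\|\,\|y-x'\|$ for all $y\in H$.*

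*Proof.* The affine function $\ell'-\ell$ has gradient $a'-a$, and its value at $x'$ is $d_i(x')-\ell(x')\ge0$. □

A *modulus* is a concave non-decreasing function $\omega:(0,\infty)\to(0,2]$. The sets *have modulus $\omega$ on* $U\subset H$ if

$$\|u_i(x)-u_i(y)\|\le\omega(\|x-y\|)\qquad\text{for all $i$ and all distinct }x,y\in U\setminus C_i .$$

Let $\Lambda(\varepsilon)>0$ be the unique solution of

$$\Lambda\,\omega(\Lambda)=\varepsilon. \tag{3}$$

The function $\Lambda$ is increasing and tends to $0$ with $\varepsilon$. The ratio $\Lambda(\varepsilon)/\varepsilon=1/\omega(\Lambda(\varepsilon))$ is non-increasing and at least $1/2$.

All closed convex sets have the modulus $\omega\equiv2$, for which $\Lambda(\varepsilon)=\varepsilon/2$. We call the sets *$\rho$-smooth* if they have the modulus $\min(2,t/\rho)$, for which

$$\Lambda(\varepsilon)=\max\big(\varepsilon/2,\sqrt{\rho\varepsilon}\,\big).$$

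This holds if each $C_i$ is the closed $\rho$-neighbourhood of a closed convex set $D_i$, because then $\rho u_i=(\mathrm{Id}-P_{D_i})P_i$ is non-expansive. Balls, half-spaces and strips of positive width are examples. Sets with $C^1$ boundary in $\mathbb R^m$ have, on each bounded set, a modulus with $\omega(0+)=0$.

**2.2.** The algorithm alternates between two procedures.

**Procedure PP.** Inspect all the sets, and project onto a most distant one.

By (2), this lowers $\|x-v\|^2$ by at least $\delta(x)^2$ for every $v\in C^*$.

The second procedure has a tolerance $\varepsilon>0$ and a total length $L>0$ at its disposal. It ends with one of three outcomes: S (success), E (length exhausted) or F (failure).

**Procedure Relax$(\varepsilon,L)$.** Put $I=\emptyset$ and $r=L$. Repeat the following *round*, in which $x$ denotes the point where the round begins.

a) Inspect all the sets. If $\delta(x)\le\varepsilon$, stop with S. Otherwise choose $i$ with $d_i(x)=\delta(x)$. If $i\in I$, stop with F. If $i\notin I$, add $i$ to $I$, and store the cut $\ell_i$ of $C_i$ at $x$ and its normal $a_i$.

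b) Find $(y_i)_{i\in I}$ maximizing

$$\sum_{i\in I}y_i\Big(\ell_i(x)-\frac\varepsilon2\Big)-\frac12\Big\|\sum_{i\in I}y_ia_i\Big\|^2\qquad\text{subject to }\ y_i\ge0,\ \ \sum_{i\in I}y_i\le r. \tag{4}$$

Put $T=\{i:y_i>0\}$.

c) While $T\ne\emptyset$, choose $i\in T$ for which $\ell_i$ is largest at the current point $x'$, and evaluate $P_ix'$. If $\|u_i(x')-a_i\|>\varepsilon/(8L)$, stop with F without moving. Otherwise make a move of length $y_i$ towards $C_i$ and delete $i$ from $T$.

d) Replace $r$ by $r-\sum_i y_i$. If now $r=0$, stop with E.

The relaxation parameters in c) may be smaller than $1$ or much larger than $2$, so a single move may increase the distance to $C^*$. A completed round, however, does not.

**Lemma 2.2.** *Procedure Relax is well defined. It takes at most $\frac32n(n+1)$ steps, of total length at most $L$. If it starts at $z$ and ends at $z'$, then for every $v\in C^*$:*

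*(i) each of its iterates $x$ satisfies $\|x-v\|^2\le\|z-v\|^2+L^2$;*

*(ii) outcome S implies $\|z'-v\|^2\le\|z-v\|^2$, and outcome E implies $\|z'-v\|^2\le\|z-v\|^2-\varepsilon L/2$;*

*(iii) outcome F implies that $\|u_i(x)-u_i(x')\|>\varepsilon/(8L)$ for some $i$ and two of its iterates $x,x'\notin C_i$.*

*Proof.* Problem (4) has a solution by compactness. Put $p=x-\sum_i y_ia_i$. The partial derivative of the objective with respect to $y_i$ is $\ell_i(p)-\varepsilon/2$. Therefore

$$y_i>0\ \Longrightarrow\ \ell_i(p)\ge\frac\varepsilon2,\qquad\qquad \sum_i y_i<r\ \Longrightarrow\ \ell_i(p)\le\frac\varepsilon2\ \text{ for all }i\in I. \tag{5}$$

Consider a moment in c) at which the current point is $x'$ and the remaining indices form the set $T$. Put $\tilde x=p+\sum_{i\in T}y_ia_i$. The moves already made in this round have total length at most $L$, and each of them has passed the test in c). Hence

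$$\|x'-\tilde x\|\le\varepsilon/8. \tag{6}$$

Moreover,

$$\sum_{i\in T}y_i\big(\ell_i(\tilde x)-\ell_i(p)\big)=\|\tilde x-p\|^2\ge0 .$$

If $T\neq\emptyset$, this and (5) give an $i\in T$ with $\ell_i(\tilde x)\ge\varepsilon/2$. By (6), the index selected in c) satisfies $d_i(x')\ge\ell_i(x')\ge3\varepsilon/8$. So $u_i(x')$ exists, and the procedure is well defined.

Part a) is performed at most $n+1$ times. Part c) is performed at most $n$ times, and takes at most $q$ steps in the $q$-th round. This gives the number of steps. The bound on the total length follows from (4) and d). In particular, any two iterates are at distance at most $L$. Statement (i) follows by summing (2).

Suppose that a round is completed at the point $x^+$. By (6), $\|x^+-p\|\le\varepsilon/8$. For $y_i>0$, let $\ell_i'$ be the cut at the point from which the move towards $C_i$ was made, and let $a_i'$ be its normal. Lemma 2.1 and (5) give

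$$\ell_i'(x^+)\ge\ell_i(x^+)-\frac{\varepsilon}{8L}\,L\ge\frac\varepsilon2-\frac\varepsilon8-\frac\varepsilon8=\frac\varepsilon4 .$$

Now $x-x^+=\sum_i y_ia_i'$, and $\langle a_i',x^+-v\rangle=\ell_i'(x^+)-\ell_i'(v)\ge\varepsilon/4$. Consequently

$$\|x-v\|^2-\|x^+-v\|^2=\|x-x^+\|^2+2\sum_i y_i\langle a_i',x^+-v\rangle\ \ge\ \|x-x^+\|^2+\frac\varepsilon2\sum_i y_i . \tag{7}$$

If the outcome is S or E, all moves belong to completed rounds, and in case E their total length is $L$. This proves (ii).

Statement (iii) is clear for a failure in c). Suppose that the failure occurs in a), at a point $x$ and for an index $i\in I$. The preceding round did not exhaust the length, so (5) and (6) give $\ell_i(x)\le5\varepsilon/8$. The cut of $C_i$ at $x$ has the value $d_i(x)>\varepsilon$ at $x$. Lemma 2.1, with $\ell_i$ in the role of $\ell'$, now gives $\|a_i-u_i(x)\|\,L>3\varepsilon/8$. □

**2.3.** It remains to choose $L$, which plays the part of a trust-region radius. We let it grow just slowly enough for the progress in case E to pay for a later failure.

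**Algorithm.** Given $x_0\notin C^*$, put $\varepsilon=\delta(x_0)/2$ and $K=1$. Repeat the following *cycle*. Apply Procedure PP, then apply Procedure Relax$(\varepsilon,L)$ with $L=K\varepsilon$, and finally

- after outcome S, replace $\varepsilon$ by $\varepsilon/2$;
- after outcome E, replace $K$ by $K+1/16$;
- after outcome F, replace $K$ by $K/2$.

The number $\delta(x_0)$ is supplied by the first inspections. The algorithm never jumps back to a stored point, so the whole sequence has the form (1). A cycle takes at most $n+1+\frac32n(n+1)\le3n^2$ steps.

Let $U$ be the closed ball with centre $P_{C^*}x_0$ and radius $2R$. For $v\in C^*$ and a cycle that begins at $x$ with length $L$, put

$$\Phi_v=\|x-v\|^2+2L^2 .$$

**Lemma 2.3.** *(i) From a cycle beginning at $x$ to the next cycle, $\Phi_v$ decreases by at least $\delta(x)^2$. If the outcome is S or F, it decreases by at least $\delta(x)^2+L^2/2$.*

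*(ii) Every iterate $x'$ of a cycle satisfies $\|x'-v\|^2\le\Phi_v$. All iterates satisfy $\|x_k-P_{C^*}x_0\|^2\le\frac32R^2$, and so lie in $U$.*

*(iii) If the sets have modulus $\omega$ on $U$, outcome F can occur only when $K>\Lambda(\varepsilon)/(8\varepsilon)\ge1/16$.*

*Proof.* Two unit vectors are at distance at most $2$. By Lemma 2.2(iii), outcome F therefore requires $K>1/16$. Hence $K\ge1/32$ at all times.

Procedure PP accounts for the term $\delta(x)^2$. In cases S and F the length is halved, which lowers $2L^2$ by $\frac32L^2$, while Procedure Relax raises $\|x-v\|^2$ by at most $L^2$. In case E, the term $2L^2$ grows by

$$\frac{\varepsilon L}4+\frac{\varepsilon^2}{128}\le\frac{\varepsilon L}2,$$

which is covered by Lemma 2.2(ii). This proves (i).

Statement (ii) follows from (i) and Lemma 2.2(i), since initially $L=\delta(x_0)/2\le R/2$.

In case F, Lemma 2.2(iii) gives $\omega(L)>\varepsilon/(8L)$. Thus $8L\,\omega(8L)>\varepsilon$, which means that $8L>\Lambda(\varepsilon)$. □

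## 3. Proof of convergence of the constructed sequence

From now on, $c$ denotes an absolute constant whose value may change.

**Theorem 3.1.** *Let $C_1,\dots,C_n$ be closed convex sets in $H$ with non-empty intersection $C^*$, and let $\{x_k\}$ be constructed by the Algorithm from $x_0\notin C^*$.*

*(i) We have $\delta(x_k)\to0$, and $\{x_k\}$ converges weakly to a point $x^*\in C^*$. In particular, it converges in norm if $H=\mathbb R^m$.*

*(ii) Suppose that the sets have modulus $\omega$ on $U$. For $0<\varepsilon\le R$, a point with $\delta\le\varepsilon$ is reached within*

$$c\,n^2\Big(\frac R\varepsilon+\frac{R^2}{\varepsilon\,\Lambda(\varepsilon)}\Big)$$

*steps. For $\rho$-smooth sets this is at most $c\,n^2\big(R/\varepsilon+R^2\rho^{-1/2}\varepsilon^{-3/2}\big)$.*

*(iii) Suppose that $d(x,C^*)\le\kappa\,\delta(x)$ for $x\in U$. Then $x_k\to x^*$ in norm, and for each integer $J\ge1$ a point with $\delta\le2^{-J}R$ is reached within $c\,n^2\kappa^2J$ steps. If the sets are also $\rho$-smooth on $U$, it is reached within*

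$$c\,n^2\Big(J+\kappa\sqrt J+\kappa^{3/2}\sqrt{R/\rho}\Big)$$

*steps. If the sets have on $U$ any modulus with $\omega(0+)=0$, then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-1/(3n^2)} .$$

A constant $\kappa$ as in (iii) exists, for instance, when $C^*$ has an interior point, or when the sets are half-spaces or strips [3]. Necessarily $\kappa\ge1$.

Put $\varepsilon_j=2^{-j}\delta(x_0)$. For $j\ge1$, *stage* $j$ consists of the cycles with tolerance $\varepsilon_j$. Each stage is finite. Indeed, every failure in it lowers $\Phi_v$ by at least $\varepsilon_j^2/512$, so it contains finitely many failures. After the last of them, every outcome E raises $L$ by $\varepsilon_j/16$, whereas $2L^2\le\Phi_v$ is bounded.

Let $z_j$ and $K_j$ be the point and the value of $K$ at the end of stage $j$, with $z_0=x_0$ and $K_0=1$. Then $\delta(z_j)\le\varepsilon_j$ for all $j\ge0$. Given a modulus of the sets on $U$, put

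$$A_j=\frac{d(z_{j-1},C^*)^2}{\varepsilon_j^2},\qquad \Gamma_j=\frac{\Lambda(\varepsilon_j)}{\varepsilon_j}.$$

We have $\frac12\le\Gamma_1\le\Gamma_2\le\cdots$.

**Lemma 3.2.** *Let $N_J$ be the number of cycles in the first $J$ stages. Then $K_J^2\le1+\frac12\sum_{j\le J}A_j$, and*

$$N_J\le J+12\Big(\sum_{j\le J}A_j\Big)^{1/2}+384\sum_{j\le J}\frac{A_j}{\Gamma_j}+1536. \tag{8}$$

*Proof.* Let $B_j$ be the sum of $K^2$ over the failing cycles of stage $j$. Apply Lemma 2.3(i) with $v=P_{C^*}z_{j-1}$, from the first to the last cycle of that stage. Dividing by $\varepsilon_j^2$ gives

$$2K_j^2+\tfrac12B_j\le A_j+2K_{j-1}^2. \tag{9}$$

Summing over $j$ gives the bound for $K_J$.

Let $Q$ be the sum of $K$ over the failing cycles of the first $J$ stages. A failure in stage $j$ has $K>\Gamma_j/8$. Using (9), and then summation by parts with the non-increasing weights $1/\Gamma_j\le2$, we obtain

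$$Q\le8\sum_{j\le J}\frac{B_j}{\Gamma_j}\le16\sum_{j\le J}\frac{A_j+2K_{j-1}^2-2K_j^2}{\Gamma_j}\le16\sum_{j\le J}\frac{A_j}{\Gamma_j}+64 .$$

There are $J$ outcomes S and at most $16Q$ outcomes F. Failures lower $K$ by $Q/2$ in total, so there are exactly $16(K_J-1+Q/2)$ outcomes E. Hence $N_J\le J+16(K_J-1)+24Q$, and (8) follows. □

*Proof of (i).* By Lemma 2.3(i), $\delta$ tends to $0$ along the starting points of the cycles, and $L$ tends to $0$ along the cycles with outcome S or F. A cycle with outcome E is followed by a cycle of the same stage with a larger $L$. So the largest $L$ of each stage belongs to a cycle with outcome S or F. It follows that $L\to0$ along all cycles.

The iterates of a cycle that begins at $x$ stay within distance $\delta(x)+L$ of $x$. Therefore $\delta(x_k)\to0$. Since $\Phi_v$ converges, $\|x_k-v\|$ also converges, for every $v\in C^*$.

We conclude by Opial's argument [15]. The sequence is bounded, and its weak cluster points lie in $C^*$ because each $d_i$ is weakly lower semicontinuous. If $x^*$ and $x^{**}$ are two of them, then $\|x_k-x^*\|^2-\|x_k-x^{**}\|^2$ converges, and hence so does $\langle x_k,x^*-x^{**}\rangle$. Evaluating this limit along the two subsequences gives $\|x^*-x^{**}\|^2=0$. □

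*Proof of (ii).* We may assume that $\delta(x_0)>\varepsilon$. Let $J$ be the first index with $\varepsilon_J\le\varepsilon$. Then $\varepsilon_J>\varepsilon/2$ and $J\le2^J\le2R/\varepsilon$. Also $\Lambda(\varepsilon_j)\ge\Lambda(\varepsilon_J)\ge\Lambda(\varepsilon)/2$ for $j\le J$. Lemma 2.3(ii) gives $A_j\le\frac32R^2/\varepsilon_j^2$. Summing geometric series, we find

$$\sum_{j\le J}A_j\le\frac{8R^2}{\varepsilon^2},\qquad \sum_{j\le J}\frac{A_j}{\Gamma_j}\le\frac{12R^2}{\varepsilon\,\Lambda(\varepsilon)} .$$

Now apply (8), and recall that a cycle takes at most $3n^2$ steps. □

*Proof of (iii).* Here $d(z_{j-1},C^*)\le\kappa\varepsilon_{j-1}$, so $A_j\le4\kappa^2$. Since $\Gamma_j\ge1/2$, (8) gives $N_J\le c\kappa^2J$. Moreover $\delta(z_J)\le2^{-J}R$.

For $\rho$-smooth sets we have $1/\Gamma_j\le\sqrt{\varepsilon_j/\rho}$. Using both bounds for $A_j$, we get

$$\sum_{j\ge1}\frac{A_j}{\Gamma_j}\le\frac{3R^2}{2\sqrt\rho}\sum_{\varepsilon_j>R/\kappa}\varepsilon_j^{-3/2}+\frac{4\kappa^2}{\sqrt\rho}\sum_{\varepsilon_j\le R/\kappa}\varepsilon_j^{1/2}\le c\,\kappa^{3/2}\sqrt{R/\rho}.$$

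Together with (8), this gives the second bound on the number of steps.

Next take $v=P_{C^*}z_J$. By Lemma 3.2, $K_J^2\le1+2\kappa^2J$. So at the beginning of stage $J+1$,

$$\Phi_v\le\kappa^2\varepsilon_J^2+\tfrac12K_J^2\varepsilon_J^2\le\kappa^2(J+2)\,\varepsilon_J^2 .$$

All later iterates, and hence also $x^*$, lie within distance $\kappa\sqrt{J+2}\,\varepsilon_J$ of $v$. Thus

$$\|x_k-x^*\|\le2\kappa\sqrt{J+2}\;2^{-J}R\qquad\text{for }k\ge3n^2N_J. \tag{10}$$

This proves convergence in norm. If $\omega(0+)=0$, then $1/\Gamma_j=\omega(\Lambda(\varepsilon_j))\to0$, and (8) gives $N_J=J+o(J)$. The last assertion now follows from (10). □

## 4. Examples

Our first example compares the Algorithm with the earlier ones in the simplest corridor.

**Example 4.1 (half-spaces).** Let $0<\varepsilon<R/2$ and $\theta=2\varepsilon/R$. Take $x_0=(R,0)$ and the two half-planes

$$\{(s,t)\in\mathbb R^2:\ \theta s\pm\sqrt{1-\theta^2}\;t\le0\}.$$

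Here $\delta(s,t)\ge\theta s$, and a move of length $\tau$ lowers $s$ by $\theta\tau$. To reach $\delta\le\varepsilon$, a sequence (1) must therefore travel a total length of at least $R^2/(4\varepsilon)$. If

$$\sum_k\|x_{k+1}-x_k\|^2\le AR^2, \tag{11}$$

then by the Cauchy–Schwarz inequality this takes at least $R^2/(16A\varepsilon^2)$ steps.

When all $\mu_k\le2-\eta$ for some $\eta>0$, (2) gives (11) with $A=2/\eta$.

Now consider the algorithm of [7], with any choice of its parameters and control. Take a run of pure projections together with the long step that ends it, and let $W$ be the sum of the squared distances to the sets used in these steps. By [7, (12)], these steps together lower $\|x-v\|^2$ by at least $(1-\gamma)W$. By [7, (13)], the overshoot of the long step is at most $\sqrt{\gamma W}$, so their squared lengths add up to at most $4W$. Pure projections outside such runs are covered by (2). Hence (11) holds with $A=4/(1-\gamma)$, and that algorithm needs at least

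$$\frac{(1-\gamma)R^2}{64\,\varepsilon^2}$$

steps. Half-planes are $\rho$-smooth for every $\rho$, so our Algorithm needs at most $cR/\varepsilon$ steps.

If an upper bound for $R$ is known, one can do better still. For any $n$ intersecting half-spaces, a single call of Procedure Relax with $L>2R^2/\varepsilon$ must end with S, since Lemma 2.2 excludes both E and F. It reaches $\delta\le\varepsilon$ in at most $\frac32n(n+1)$ steps, whatever the angles. This requires relaxation parameters above $2$. Indeed, when all $\mu_k\le2$, no move is longer than $2R$, and the two half-planes above require at least $R/(8\varepsilon)$ steps.

The other two examples limit what any sequential iteration can achieve.

**Theorem 4.2.** *(i) For every $\kappa>3$ there are three closed convex cones in $\mathbb R^3$, with $C^*=\{0\}$ and $\|x\|\le\kappa\,\delta(x)$ for all $x$, and a unit vector $x_0$, such that every sequence (1) satisfies*

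$$\|x_k\|\ge(1-9/\kappa^2)^{k+1}\qquad(k\ge0).$$

*(ii) Let $\omega$ be a modulus, and let $R,\varepsilon>0$ satisfy $\Lambda(\varepsilon)\le R/100$. There are three closed convex sets with modulus $\omega$ on $\mathbb R^3$ and with $0\in C^*$, and a point $x_0$ of norm $R$, such that every sequence (1) satisfies*

$$\delta(x_k)>\varepsilon\qquad\text{for all }\ k\le\frac{R^2}{3200\,\varepsilon\,\Lambda(\varepsilon)} .$$

Inspections play no part in the proof, so the bounds remain valid if inspections are not counted.

The proof rests on a median. For given $e_1,e_2,e_3\in\mathbb R^3$, put $\xi_j(x)=\langle e_j,x\rangle$, and let $M(x)$ be the median of $\xi_1(x),\xi_2(x),\xi_3(x)$.

**Lemma 4.3.** *Let $x=p-tu$ and $x^+=p-t^+u$ with $t\le t^+$. Suppose that $\langle e_j,u\rangle\le0$ for both indices $j\ne i$. If $M(x^+)<M(x)$, then $\langle e_i,u\rangle>0$ and*

$$\min_j\xi_j(p)\le M(x^+)<M(x)\le\max_j\xi_j(p).$$

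*Proof.* Along the line $\tau\mapsto p-\tau u$, the two functions $\xi_j$ with $j\ne i$ are non-decreasing. Since $M$ is not, $\xi_i$ must be decreasing. This is the first claim.

Suppose that $M(x)>\max_j\xi_j(p)$. Two of the three functions are at least $M(x)$ at $x$, and so they exceed their values at $p$. For $\xi_i$ this requires $t<0$, and for the others it requires $t>0$. These two functions are therefore the non-decreasing ones. They are still at least $M(x)$ at $x^+$, so $M(x^+)\ge M(x)$, a contradiction.

Likewise, if $M(x^+)<\min_j\xi_j(p)$, then two functions are at most $M(x^+)$ at $x^+$, and again they must be the non-decreasing ones. They are at most $M(x^+)$ at $x$ as well, so $M(x)\le M(x^+)$, a contradiction. □

We apply the lemma to a move towards $C_i$, with $p=P_ix$ and $u=u_i(x)$. It bounds the loss in $M$ independently of the length of the move.

*Proof of Theorem 4.2(i).* Put $\beta=1-9/\kappa^2$. Choose unit vectors $e_1,e_2,e_3$ with mutual inner products $\beta$. Their Gram matrix has least eigenvalue $1-\beta>0$. Let $C_i$ be the convex cone generated by the two vectors $e_j$ with $j\ne i$.

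If $x=\sum_j\alpha_je_j$, then $d_i(x)\ge\sqrt{1-\beta}\,|\alpha_i|=3|\alpha_i|/\kappa$. Hence $\|x\|\le3\max_i|\alpha_i|\le\kappa\,\delta(x)$, and in particular $C^*=\{0\}$.

Consider a move from $x$ to $x^+$ towards $C_i$. For $j\ne i$ we have $p+e_j\in C_i$, so $\langle e_j,u\rangle\le0$. Let $m\ge0$ be the sum of the two coefficients of $p$. Then all three numbers $\xi_j(p)$ lie in $[\beta m,m]$. By Lemma 4.3, $M(x^+)\ge\beta M(x)$ whenever $M(x)>0$.

For $x_0=e_1$ we have $M(x_0)=\beta$. Therefore $\|x_k\|\ge M(x_k)\ge\beta^{k+1}$. □

*Proof of Theorem 4.2(ii).* Write $\Lambda=\Lambda(\varepsilon)$, and put

$$\theta=\frac{4\varepsilon}R,\qquad \sigma=\frac{\omega(\Lambda)}4=\frac{\varepsilon}{4\Lambda},\qquad w=\frac{3\theta}\sigma=\frac{48\Lambda}R .$$

Then $\sigma\le\frac12$ and $6\theta\le w\le\frac12$. In particular $\theta w\le\frac1{24}$.

*The sets.* Let $e$ be a unit vector, and let $h_1,h_2,h_3$ be unit vectors in $e^\perp$ with sum $0$. Let $b_i\in e^\perp$ be a unit vector orthogonal to $h_i$. Let $\varphi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and has $\varphi'(t)=\sigma\min(1,t/\Lambda)$ for $t\ge0$. Define $C_i=\{x:g_i(x)\le0\}$, where

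$$g_i(x)=\langle\theta e-h_i,x\rangle+\varphi\big(\langle b_i-we,x\rangle\big)+\varphi\big(\langle-b_i-we,x\rangle\big).$$

These sets are closed and convex, and they contain $0$. We take $x_0=Re$.

*Their modulus.* We have

$$\nabla g_i(p)=\theta e-h_i+\alpha_+(b_i-we)+\alpha_-(-b_i-we), \tag{12}$$

where $\alpha_\pm=\varphi'(\langle\pm b_i-we,p\rangle)\in[0,\sigma]$. The component along $h_i$ is $-1$, so $\|\nabla g_i\|\ge1$. For $x\notin C_i$ and $p=P_ix$, it follows that $g_i(p)=0$ and $u_i(x)=\nabla g_i(p)/\|\nabla g_i(p)\|$.

Since $\|\pm b_i-we\|\le\sqrt2$, (12) gives

$$\|\nabla g_i(p)-\nabla g_i(p')\|\le4\sigma\min\big(1,\|p-p'\|/\Lambda\big).$$

The map $P_i$ is non-expansive, and so is normalization on vectors of norm at least $1$. By the concavity and monotony of $\omega$, we conclude that

$$\|u_i(x)-u_i(y)\|\le\omega(\Lambda)\min\big(1,\|x-y\|/\Lambda\big)\le\omega(\|x-y\|).$$

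*The effect of one move.* Define the median $M$ by means of $e_j=e-2\theta h_j$. Since $\langle h_i,h_j\rangle=-\frac12$ for $j\ne i$, (12) yields

$$\langle e_j,\nabla g_i(p)\rangle\le(2\theta-w)(\alpha_++\alpha_-)\le0\quad(j\ne i),\qquad \langle e_i,\nabla g_i(p)\rangle=w(\sigma-\alpha_+-\alpha_-).$$

Thus Lemma 4.3 applies to every move.

Suppose that a move from $x$ to $x^+$ towards $C_i$ lowers $M$. Put $p=P_ix$ and $s=\langle e,p\rangle$. The lemma gives $\alpha_++\alpha_-<\sigma$, so both arguments of $\varphi$ in $g_i(p)$ are less than $\Lambda$. Using also $g_i(p)=0$ and $\varphi(\Lambda)=\sigma\Lambda/2\le\Lambda/4$, we obtain

$$|\langle b_i,p\rangle|\le w|s|+\Lambda,\qquad |\langle h_i,p\rangle|\le\theta|s|+\Lambda/2 .$$

The component of $p$ in $e^\perp$ therefore has norm at most $\frac32(w|s|+\Lambda)$. Hence

$$|\xi_j(p)-s|\le\Delta:=3\theta(w|s|+\Lambda)\qquad(j=1,2,3).$$

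By the lemma, both $M(x)$ and $M(x^+)$ lie in $[s-\Delta,s+\Delta]$. From $|s|\le|M(x)|+\Delta$ and $3\theta w\le\frac18$ we get $\Delta\le4\theta(w|M(x)|+\Lambda)$. So every step, whether it lowers $M$ or not, satisfies

$$M(x^+)\ge M(x)-8\theta\big(w|M(x)|+\Lambda\big). \tag{13}$$

The right-hand side of (13) is an increasing function of $M(x)$, because $8\theta w<1$. Also $M(x_0)=R$ and $8\theta(wR+\Lambda)=1568\,\varepsilon\Lambda/R$. By induction,

$$M(x_k)\ge R-\frac{1568\,k\,\varepsilon\Lambda}R\ge\frac R2\qquad\text{for }k\le\frac{R^2}{3200\,\varepsilon\Lambda}. \tag{14}$$

*From the median to $\delta$.* Fix $x$ and put $m=\sqrt{1+\theta^2}\,\delta(x)$. Since $\varphi\ge0$, the set $C_i$ lies in the half-space $\langle\theta e-h_i,\cdot\rangle\le0$. Hence $\langle\theta e-h_i,x\rangle\le m$ for each $i$. Averaging over $i$ gives $\theta\langle e,x\rangle\le m$. Therefore

$$\xi_j(x)=(1-2\theta^2)\langle e,x\rangle+2\theta\,\langle\theta e-h_j,x\rangle\le\frac m\theta\qquad(j=1,2,3).$$

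It follows that $\delta(x)\ge\theta M(x)/\sqrt{1+\theta^2}$. For the indices $k$ in (14), this gives $\delta(x_k)\ge2\varepsilon/\sqrt{1+\theta^2}>\varepsilon$. □

For $n>3$ one may repeat one of the three sets. When $\Lambda(\varepsilon)\le R$, the second term in Theorem 3.1(ii) dominates the first. Theorems 3.1 and 4.2 thus give the following conclusion.

**Corollary 4.4.** *Fix $n\ge3$ and a modulus $\omega$, and let $\Lambda(\varepsilon)\le R/100$. Consider all problems with $n$ intersecting closed convex sets of modulus $\omega$ and with $d(x_0,C^*)\le R$. The worst-case number of steps that the best sequential iteration (1) needs to reach $\delta\le\varepsilon$ is*

$$\frac{R^2}{\varepsilon\,\Lambda(\varepsilon)},$$

*up to factors depending only on $n$. The Algorithm attains this order for all $\omega$ simultaneously.*

As $\varepsilon\to0$, the optimal order is therefore $\varepsilon^{-2}$ for general convex sets, $\varepsilon^{-(2+\nu)/(1+\nu)}$ for normals that are Hölder continuous with exponent $\nu\in(0,1)$, and $\varepsilon^{-3/2}$ for Lipschitz continuous normals. The lower bounds use three sets and non-negative relaxation parameters. They make no assertion about two sets or about negative parameters.

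## References

[1] S. Agmon: The relaxation method for linear inequalities. Canad. J. Math. 6 (1954), 382–392.

[2] J. M. Altschuler and P. A. Parrilo: Stepsize hedging: an alternative mechanism for accelerating gradient descent. arXiv:2605.31386.

[3] H. H. Bauschke and J. M. Borwein: On projection algorithms for solving convex feasibility problems. SIAM Review 38 (1996), 367–426.

[4] A. Beck and M. Teboulle: Convergence rate analysis and error bounds for projection algorithms in convex feasibility problems. Optim. Methods Softw. 18 (2003), 377–394.

[5] P. L. Combettes and J. I. Madariaga: A geometric framework for stochastic iterations. arXiv:2504.02761.

[6] G. Crombez: Improving the speed of convergence in the method of projections onto convex sets. Publ. Math. Debrecen 58 (2001), 29–48.

[7] G. Crombez: A sequential iteration algorithm with non-monotoneous behaviour in the method of projections onto convex sets. Czechoslovak Math. J. 56 (2006), 491–506.

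[8] U. M. García-Palomares: A superlinearly convergent projection algorithm for solving the convex inequality problem. Oper. Res. Lett. 22 (1998), 97–103.

[9] J.-L. Goffin: On the non-polynomiality of the relaxation method for systems of linear inequalities. Math. Programming 22 (1982), 93–103.

[10] L. G. Gubin, B. T. Polyak and E. V. Raik: The method of projections for finding the common point of convex sets. USSR Comput. Math. and Math. Phys. 7 (1967), 1–24.

[11] Y. Jeong and Y. Hong: Silver rate is sharp for gradient descent. arXiv:2611.30100.

[12] V. I. Kolobov, S. Reich and R. Zalas: Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471.

[13] T. S. Motzkin and I. J. Schoenberg: The relaxation method for linear inequalities. Canad. J. Math. 6 (1954), 393–404.

[14] Yu. Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983), 372–376.

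[15] Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73 (1967), 591–597.

[16] C. H. J. Pang: Set intersection problems: supporting hyperplanes and quadratic programming. Math. Program. 149 (2015), 329–359.

[17] J. Telgen: On relaxation methods for systems of linear inequalities. European J. Oper. Res. 9 (1982), 184–189.
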